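\documentclass[oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Spp}{\mathcal{S}^{p-1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ha}{\mathcal{H}^{d-1}}
\newcommand{\fb}{f_{\mathrm{bw}}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{On the samples that Stein's test of uniformity finds most uniform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which samples of size $n$ on $\Spp$, $p\ge3$, are accepted by the Laplace--Beltrami Stein test of uniformity, and which ones minimize its statistic. The answers depend on the tuning parameter $\lambda$. For $\lambda\ll n^{2/(p+3)}$, all accepted samples are asymptotically uniform. For $\lambda\gg n^{2/(p+3)}$, the test accepts samples contained in a vanishing cap, and we find the smallest possible radius with its exact constant. The minimizers stay uniform until $\lambda$ is of order $n^{2/(p-1)}/\log n$, and beyond this order they collapse to a single point. We prove that they then form one round droplet with radius of order $n^{2/(2p+1)}/\sqrt\lambda$, whose rescaled empirical distribution converges to the biweight law. The minimum is smaller than the null expectation by a factor of exact order $n^{-5/(2p+1)}$.
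\end{abstract}

\section{Introduction}

Discrepancies built from Stein operators have two uses. Evaluated at a given sample, they are goodness-of-fit statistics. Minimized over samples, they produce point sets meant to represent the target distribution \citep{Chen2018,Korba2021}. For the uniform law on the sphere, they have recently served as penalties that keep learned representations from collapsing \citep{Nicollier2026}. Both uses rest on the idea that a sample with a small discrepancy resembles the target.

\citet{Axmann2026} test the hypothesis $\mathcal H_0$ of uniformity on $\Spp$ by rejecting for large values of
\begin{align}
T_n(\lambda)=\frac1n\int_{\Spp}\bigg(\sum_{i=1}^n\Delta_{\Spp}e^{\lambda\bt^\top\bx_i}\bigg)^2\rd\nu_{p-1}(\bt),\qquad\lambda>0,\label{eq:T}
\end{align}
where $\nu_{p-1}$ is the uniform law. They show that the population version of \eqref{eq:T} vanishes only under $\mathcal H_0$. They also show that, for a fixed sample, the test reduces to the Rayleigh test as $\lambda\to0$, and to the closest-pair test of \citet{Cai2013} as $\lambda\to\infty$. One would therefore expect the minimizers of $T_n(\lambda)$, that is, the samples with $p$-value one, to be evenly spread for every $\lambda$, and to approach best packings for large $\lambda$.

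We show that this fails in the strongest possible way. For large $\lambda$, every minimizer places all but $o(n)$ of its points in one vanishing cap. Inside the cap, the points follow the biweight density
\begin{align*}
\fb(z)=\frac{(d+2)(d+4)}{8v_d}\big(1-\|z\|^2\big)_+^2,\qquad z\in\R^d,\quad d=p-1,
\end{align*}
where $v_d$ is the volume of the unit ball of $\R^d$. Collapsed samples enter the acceptance region much earlier, as soon as $\lambda$ exceeds the order $n^{2/(p+3)}$.

Several failures of kernel Stein discrepancies are known. On $\R^d$ they can tend to zero along sequences that escape to infinity \citep{Gorham2017}, and they can be insensitive to the weights of well-separated modes \citep{Wenliang2020}. Neither mechanism is available for a constant density on a compact space. The closest result we know is Theorem~2.4 of \citet{Benard2023}. It shows, for the inverse multiquadric kernel and sample sizes below an explicit bound, that a sample concentrated where the score is small has a lower discrepancy than an average random sample. It does not describe minimizers. To our knowledge, neither the collapse of the global minimizers of a Stein discrepancy nor a limit shape for them has been established before.

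The question also belongs to the study of ground states of pair potentials. High-density and continuum limits are treated by \citet{Suto2011} and \citet{Canizo2018}, and \citet{AuYeung2012} obtain the Wulff shape for planar clusters of bounded density. The potential behind \eqref{eq:T} is a borderline case, being positive definite with integral zero. Its ground-state energy turns out to be sublinear in $n$, and the size and the density of the cluster both diverge on the scale of the potential.

Section~\ref{sec:energy} writes the statistic as a bending energy and collects our tools. Section~\ref{sec:main} contains the results on accepted samples and on minimizers. Section~\ref{sec:other} compares them with the behavior of other tests, and Section~\ref{sec:disc} lists what remains open. All proofs are given in Appendix~\ref{sec:proofs}.

\section{The statistic as a bending energy}
\label{sec:energy}

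Throughout, $d=p-1\ge2$ is fixed and $\lambda\ge1$. The letters $c,C$ denote positive constants that depend only on $d$ and on any subscripts. We put
\begin{align*}
\gamma:=\frac{2(d-1)}{2d+3}\in(0,1),\qquad A:=\frac{d(d+2)^2(d+4)}{v_d}=\int_{\R^d}(\Delta\fb)^2.
\end{align*}

We work on the dilated sphere $M:=\sqrt\lambda\,\Spp$, with volume $|\cdot|$, geodesic balls $B(x,r)$, Laplace--Beltrami operator $\Delta$, and Hausdorff measure $\Ha$. Functions are identified with measures through the volume. Let $g(x,y)\propto e^{-\|x-y\|^2/2}$ be normalized to integrate to one in $x$. For a finite signed measure $\nu$, define
\begin{align*}
G\nu:=\int g(\cdot,y)\,\rd\nu(y),\qquad E(\nu):=\int_M(\Delta G\nu)^2 .
\end{align*}
Then $\sqrt E$ is a seminorm. Since $G$ is a contraction that commutes with $\Delta$, we have $E(f)\le\|\Delta f\|_2^2$ for $f\in H^2(M)$. Differentiation gives
\begin{align}
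\Delta_xg(x,y)=q(\|x-y\|^2)\,g(x,y),\qquad q(t):=t\Big(1-\frac t{4\lambda}\Big)-d\Big(1-\frac t{2\lambda}\Big).\label{eq:q}
\end{align}

A \emph{configuration} is a finite sum of unit point masses, called atoms, with repetitions allowed. A sample corresponds to $\mu=\sum_{i=1}^n\delta_{\sqrt\lambda\bx_i}$. For any $o\in M$,
\begin{align}
\bar T_n(\lambda):=\frac{T_n(\lambda)}{\mathbb E_{\mathcal H_0}[T_n(\lambda)]}=\frac{E(\mu)}{nE(\delta_o)},\qquad E(\delta_o)\to E_1:=\frac{d(d+2)}{4(4\pi)^{d/2}}\quad\text{as }\lambda\to\infty.\label{eq:TE}
\end{align}
Let $Y_{r,k}$, $r\le d_{k,p}$, be spherical harmonics of degree $k$, orthonormal for $\nu_{p-1}$, and let $a_k:=\sum_r\big(n^{-1}\sum_iY_{r,k}(\bx_i)\big)^2\le d_{k,p}$. The harmonic decomposition in \citet[Lemma~2.1]{Axmann2026} becomes
\begin{align}
E(\mu)=\frac{n^2}{|M|}\sum_{k\ge1}\ell_k^2g_k^2a_k,\qquad\ell_k:=\frac{k(k+d-1)}\lambda,\quad g_k:=\frac{\mathcal I_{k+(d-1)/2}(\lambda)}{\mathcal I_{(d-1)/2}(\lambda)}.\label{eq:spec}
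\end{align}
Here $\ell_k$ and $g_k$ are the eigenvalues of $-\Delta$ and $G$. The bounds of \citet{Amos1974} on ratios of modified Bessel functions give
\begin{align}
\Big(1+\frac{2k+d+1}\lambda\Big)^{-1}\le\frac{g_{k+1}}{g_k}\le\Big(1+\frac k\lambda\Big)^{-1},\qquad\text{hence}\quad g_k\ge e^{-k(k+d)/\lambda}.\label{eq:amos}
\end{align}

For $r\le\sqrt\lambda/2$, let $b_r$ be the probability density on $M$ proportional to $\fb(\cdot/r)$ in normal coordinates at $o$. Then
\begin{align}
E(b_r)\le Cr^{-d-4},\qquad E(b_r)\le(A+o(1))r^{-d-4}\quad\text{if }r=o(\sqrt\lambda).\label{eq:b}
\end{align}
The constant $A$ is optimal by the Saint-Venant inequality for clamped plates of \citet{Ashbaugh2025}; see \citet{Terrell1985} for the case $d=1$. We need a version for nonnegative functions on measurable sets, and include a short proof based on \citet{Talenti1976}.

\begin{lemma}\label{lem:SV}
Let $0\le\rho\in H^2(\R^d)$ vanish almost everywhere outside a set of volume $v_dr^d$. Then $\int(\Delta\rho)^2\ge A(\int\rho)^2r^{-d-4}$. If the set is $B(0,r)$, equality holds only for multiples of $\fb(\cdot/r)$.
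\end{lemma}

Unlike a density, a configuration also pays for its boundary. Fix a maximal $1$-separated subset of $M$. Let $\Omega(\mu)$ be the union of the open balls of radius $4d$ around those of its points that lie within distance one of an atom of $\mu$.

\begin{lemma}\label{lem:per}
Let $\lambda\ge d+1$, let $\mu\ne0$ be a configuration, $u=G\mu$, and $\Omega=\Omega(\mu)$.
\begin{enumerate}
\item[(i)] We have $\int_{M\setminus\Omega}u^2\le E(\mu)$, and $\Ha(\partial\Omega\cap D)\le C\int_{\dist(\cdot,D)<1}(\Delta u)^2$ for Borel sets $D$.
\item[(ii)] If $|\Omega|\le|M|/4$ and $E(\mu)\le|M|/4$, then, with $\bar R:=E(\mu)^{1/(d-1)}$,
\begin{align*}
|\Omega|\le C\bar R^d,\qquad\|u\|_2^2\le C\bar R^{d+3},\qquad\mu(M)\le C\bar R^{d+3/2}.
\end{align*}
\end{enumerate}
\end{lemma}

Where the energy is locally small, the atoms are dense. Call $x$ \emph{$K$-rich} for $\mu$ if every point of $B(x,K)$ lies within distance $1/K$ of an atom.

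\begin{lemma}\label{lem:rich}
Let $\mu_n$ be configurations of $n$ atoms, $u_n=G\mu_n$, and $ne^{-\lambda_n}\to0$.
\begin{enumerate}
\item[(i)] Let $x_n\in\Omega(\mu_n)$ satisfy $\int_{B(x_n,T)}(\Delta u_n)^2\to0$ for every $T$, possibly along a subsequence. Let $\bar u_n\ge c$ be the mean of $u_n$ on $B(x_n,1)$. In normal coordinates at $x_n$, both $u_n/\bar u_n$ and $\mu_n/\bar u_n$ converge vaguely to Lebesgue measure.
\item[(ii)] For each $K$, the points of $\Omega(\mu_n)$ that are not $K$-rich have volume $O(E(\mu_n))$.
\end{enumerate}
\end{lemma}

Our last tool turns measures into configurations. For a nonempty open $S\subset M$, put
\begin{align*}
S[t]:=\{x:\dist(x,S)\le d,\ \dist(x,M\setminus S)\le t\},\qquad P(S):=\sup_{t\ge1}|S[t]|/t.
\end{align*}
This version of the perimeter is subadditive under unions, and $P(B(x,r))\le Cr^{d-1}$ for $1\le r\le\sqrt\lambda$. Rounding costs at most a multiple of $P(S)$, and almost nothing along those parts of the boundary that are already rich.

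\begin{lemma}\label{lem:round}
For each $\eps\in(0,1]$ there is $K\ge1$ with the following property. Let $\lambda\ge K$, let $S\subset B(o,r)$ be open with $1\le r\le\sqrt\lambda/2$, let $\nu$ be a finite positive measure on $S$, and let $\mu_0$ be a configuration. Then there is a configuration $\mu$ such that $|\mu(M)-\mu_0(M)-\nu(M)|\le Cr^{d+1}$ and
\begin{align*}
E(\mu-\mu_0-\nu)\le\eps P(S)+K\big|\{x\in S[K]:x\text{ is not $K$-rich for }\mu_0\}\big|.
\end{align*}
For $\mu_0=0$ and $\eps=1$, the atoms of $\mu$ lie within distance $d$ of $S$, and $E(\mu-\nu)\le CP(S)$.
\end{lemma}

\begin{lemma}\label{lem:upper}
If $\lambda\ge C$ and $k^{2/(2d+3)}\le\sqrt\lambda/2$, there is a configuration of exactly $k$ atoms, within distance $k^{2/(2d+3)}+d$ of $o$, whose energy is at most $Ck^\gamma$.
\end{lemma}

\section{Asymptotic results}
\label{sec:main}

From now on $\lambda=\lambda_n\ge1$. A sequence of samples is \emph{asymptotically uniform} if its empirical distributions converge weakly to $\nu_{p-1}$, or equivalently, if $a_k\to0$ for every $k\ge1$. Both theorems involve the angular radius
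\begin{align*}
r_n(t):=\frac2{\sqrt{\lambda_n}}\bigg(\Gamma\Big(\frac{p+5}2\Big)\frac nt\bigg)^{1/(p+3)},\qquad t>0.
\end{align*}

\subsection{Accepted samples}

Fix $\alpha\in(0,1)$. A sample is \emph{accepted} if $T_n(\lambda_n)$ does not exceed its $(1-\alpha)$-quantile under $\mathcal H_0$.

\begin{theorem}\label{thm:acc}
Let $p\ge3$.
\begin{enumerate}
\item[(i)] If $\lambda_nn^{-2/(p+3)}\to0$, every sequence of accepted samples is asymptotically uniform.
\item[(ii)] If $\lambda_nn^{-2/(p+3)}\to\infty$, the smallest radius of a cap that contains an accepted sample is $(1+o(1))r_n(1)$, which tends to zero.
\end{enumerate}
\end{theorem}

\subsection{Minimizers}

Let $t_n^*$ be the minimum of $\bar T_n(\lambda_n)$ over all samples of size $n$. A sequence of samples is \emph{minimizing} if $\bar T_n(\lambda_n)\le(1+o(1))t_n^*$. The following is our main result.

\begin{theorem}\label{thm:main}
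For each $p\ge3$ there are constants $0<c_p<C_p$ such that the following holds.
\begin{enumerate}
\item[(i)] If $\lambda_n\le c_pn^{2/(p-1)}/\log n$, every minimizing sequence is asymptotically uniform.
\item[(ii)] If $\lambda_n\ge C_pn^{2/(p-1)}/\log n$, then
\begin{align*}
t_n^*\asymp n^{-5/(2p+1)},\qquad r_n^*:=r_n\Big(\frac{p-2}{2p+1}\,t_n^*\Big)\asymp\frac{n^{2/(2p+1)}}{\sqrt{\lambda_n}}\to0.
\end{align*}
Moreover, for every minimizing sequence there are centers $\boldsymbol m_n\in\Spp$ such that the normal coordinates $z_1,\ldots,z_n\in\R^{p-1}$ of the sample at $\boldsymbol m_n$ satisfy
\begin{align*}
\frac1n\sum_{i=1}^n\delta_{z_i/r_n^*}\longrightarrow\fb(z)\,\rd z\quad\text{weakly.}
\end{align*}
\end{enumerate}
\end{theorem}

\begin{example}
On $\mathcal S^2$, the test accepts samples inside a cap of radius $(2+o(1))(6n)^{1/6}/\sqrt\lambda$ once $\lambda\gg n^{1/3}$. The minimizers collapse at the order $\lambda\asymp n/\log n$. Their radius is then of order $n^{2/7}/\sqrt\lambda$, and their statistic is of order $n^{-5/7}$ times its null expectation.
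\end{example}

\subsection{The limiting variational problem}

A droplet of radius $R$ in $M$ has bending energy of order $n^2R^{-d-4}$ and boundary energy of order $R^{d-1}$. The two balance at
\begin{align*}
R:=n^{2/(2d+3)},\qquad R^{d-1}=n^\gamma.
\end{align*}
In this subsection, $\lambda_n$ is as in Theorem~\ref{thm:main}(ii), so that $R=o(\sqrt\lambda)$. We let $\mu_n$ be a minimizing sequence, $u_n=G\mu_n$, and $\Omega_n=\Omega(\mu_n)$. The first step rules out configurations that cover the sphere.

\begin{proposition}\label{prop:order}
If $C_p$ is large enough, then for all large $n$,
\begin{align*}
cR^{d-1}\le E(\mu_n)\le CR^{d-1},\qquad|\Omega_n|\le CR^d,\qquad\|u_n\|_2^2\le CR^{d+3}.
\end{align*}
\end{proposition}

Pass to a subsequence along which $E(\mu_n)/R^{d-1}\to\kappa\in(0,\infty)$. Given points $x_n\in M$, use the coordinates $z\mapsto\exp_{x_n}(Rz)$. We call $(\Omega,\rho,\eta)$ a \emph{droplet} if, in these coordinates and along a further subsequence,
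\begin{align*}
1_{\Omega_n}\to1_\Omega\ \text{in }L^1_{\mathrm{loc}},\qquad R^{-3/2}u_n\to\rho\ \text{in }H^1_{\mathrm{loc}},
\end{align*}
and the images of the measures $\mu_n/n$ and $R^{1-d}(\Delta u_n)^2$ converge vaguely to $\rho\,\rd z$ and $\eta$.

\begin{lemma}\label{lem:drop}
Every sequence $(x_n)$ yields a droplet along a subsequence. The set $\Omega$ has finite volume and perimeter, $\rho\in H^2(\R^d)$ is nonnegative and vanishes outside $\Omega$, and $\eta\ge(\Delta\rho)^2\rd z$. Along a common subsequence, there are at most countably many droplets with $\sum_j\int\rho_j=1$ and $\sum_j\eta_j(\R^d)\le\kappa$.
\end{lemma}

We have no formula for the energy per unit area of the boundary, but none is needed. A small piece of the boundary can be cut out of $\mu_n$ and copied all around a ball, and the result cannot beat $\mu_n$. Define
\begin{align}
F(\theta):=\inf_{r>0}\big\{Ar^{-d-4}+\theta\,dv_dr^{d-1}\big\},\qquad\theta\ge0.\label{eq:F}
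\end{align}

\begin{proposition}\label{prop:tile}
Let $(\Omega,\rho,\eta)$ be a droplet. Let $\theta$ be the Radon--Nikodym derivative of $\eta$ with respect to $\Ha$ on the reduced boundary $\partial^*\Omega$. Then $F(\theta)\ge\kappa$ holds $\Ha$-almost everywhere on $\partial^*\Omega$.
\end{proposition}

Together with Lemma~\ref{lem:SV} and the isoperimetric inequality, this leaves room for only one droplet, which must be a ball with the biweight profile.

\section{Connections to other tests}
\label{sec:other}

The Stein operator is responsible for the early threshold in Theorem~\ref{thm:acc}, because it attaches the factor $\ell_k^2\asymp\lambda^{-2}$ to each harmonic of fixed degree. Up to an affine map, the softmax statistic of \citet{Fernandez2023} is $n\sum_{k\ge1}g_ka_k$, with null expectation at most $C\lambda^{d/2}$. The proof of Theorem~\ref{thm:acc}(i) therefore shows that its accepted samples are asymptotically uniform in the wider range $\lambda=o(n^{2/(p-1)})$. Its kernel is also absolutely monotonic, so the universally optimal configurations of \citet{Cohn2007} minimize it for every value of the parameter.

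The closest-pair limit in \citet[Proposition~4.1]{Axmann2026} is compatible with Theorem~\ref{thm:main}. That limit keeps the sample fixed, so all distances in $M$ diverge. Minimizers instead shrink with $\lambda$ at the rate $\lambda^{-1/2}$.

\begin{remark}
Our theorems describe the acceptance region as a set. They do not conflict with consistency against fixed alternatives, and collapse does not occur for bounded $\lambda$. Diverging parameters are nevertheless natural. For Gaussian kernel tests in dimension $d$, the rate-optimal concentration against alternatives of smoothness $s$ has order $n^{4/(4s+d)}$ \citep{Li2019}. This order falls under Theorem~\ref{thm:acc}(ii) if $s<2+d/4$, and under Theorem~\ref{thm:main}(ii) if $s\le d/4$.
\end{remark}

\section{Discussion}
\label{sec:disc}

A Stein discrepancy that characterizes the uniform law for every $\lambda$ can have minimizers that converge to a point mass. Once the atoms are too sparse to imitate a constant density on the scale of the kernel, it is cheaper to gather them and to pay for a boundary.

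Several questions remain open. We have not shown that $c_p$ and $C_p$ can be taken arbitrarily close to each other; our $c_p$ depends on the smallest size of spherical designs, whose asymptotic constant is not determined by the result we use. We have not shown that $n^{5/(2p+1)}t_n^*$ converges, which is why $r_n^*$ is expressed through $t_n^*$. The circle is excluded, since the boundary of an arc does not control its length. Finally, we expect the same collapse for kernel Stein discrepancies with the von Mises--Fisher kernel, with the Epanechnikov profile in place of the biweight for rotation-invariant constructions of first order.

\appendix
\section{Proofs}
\label{sec:proofs}

We use standard facts on Sobolev functions and sets of finite perimeter from \citet{Evans1992}. Since $g(x,y)\ge c$ for $\dist(x,y)\le4d+2$, the function $u=G\mu$ is at least $c$ within distance one of $\Omega(\mu)$. For the same reason,
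\begin{align}
\#\{\text{atoms }y:B(y,1)\subset D\}\le C\int_Du\qquad\text{for Borel sets }D.\label{eq:count}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:SV}]
For the inequality, we may assume $|\{\rho>0\}|=v_dr^d$. The function $f=-\Delta\rho$ vanishes almost everywhere on each level set of $\rho$. As $\nabla\rho\in W^{1,1}$, it has integral zero. Put $|\{\rho>t\}|=v_da(t)^d$ and $\Phi(t)=\int_{\rho>t}f$. Testing against $(\rho-t)_+$ gives $\int_{\rho>t}\|\nabla\rho\|^2=\int_t^\infty\Phi$. Hence the right-continuous function $\Phi$ is nonnegative.

The isoperimetric inequality, the coarea formula, and the Cauchy--Schwarz inequality give $(dv_da^{d-1})^2\le-(v_da^d)'\Phi$ almost everywhere. That is, $2dv_da^d\le-(a^2)'\Phi$. With $c_0=dr^2/(d+2)$, Fubini's theorem yields
\begin{align*}
2d\int\rho\le\int_{(0,\infty)}\Phi\,\rd(-a^2)=\int_{f\ne0}f\,\big(c_0-a(\rho)^2\big).
\end{align*}
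Here we used that $\int f=0$ and that $f$ vanishes on the levels at which $a$ jumps. Away from these levels, $v_da(\rho)^d$ maps Lebesgue measure to a measure dominated by Lebesgue measure on $[0,v_dr^d]$. Therefore
\begin{align}
\int_{f\ne0}\big(c_0-a(\rho)^2\big)^2\le\int_{B(0,r)}\big(\|z\|^2-c_0\big)^2\rd z=\frac{4d^2r^{d+4}}A,\label{eq:quad}
\end{align}
and the Cauchy--Schwarz inequality proves the claim.

On the ball, $2d\int\rho=\int_{B(0,r)}(\|z\|^2-c_0)\Delta\rho$. So equality requires $\Delta\rho$ to be a multiple of $(\|z\|^2-c_0)1_{B(0,r)}$, and hence of the Laplacian of $\fb(\cdot/r)$. The Laplacian is injective on $H^2(\R^d)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:per}]
(i) The polynomial $q$ in \eqref{eq:q} is concave, with $q(2d+2)\ge1$ and $q(4\lambda)=d$. Thus $q\ge1$ on $[2d+2,4\lambda]$. A point outside $\Omega$, or within distance one of $\partial\Omega$, has geodesic distance at least $4d-2$ from all atoms. Its squared chordal distances to them are at least $(2/\pi)^2(4d-2)^2\ge2d+2$. Hence $\Delta u\ge u$ at such points, which gives the first bound. It also gives $\int_{B(x,1)}(\Delta u)^2\ge c$ for $x\in\partial\Omega$. Integrate this over $\partial\Omega\cap D$, and use that $\Ha(\partial\Omega\cap B(y,1))\le C$ for every $y$.

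(ii) As $\partial\Omega\ne\emptyset$, we have $\bar R\ge c$. The isoperimetric inequality on $M$ and (i) give $|\Omega|\le C\bar R^d$. The function $w=(u-1)_+$ is positive on a set of volume $V\le|\Omega|+E(\mu)\le\min(|M|/2,C\bar R^d)$. By the Faber--Krahn inequality,
\begin{align*}
\|w\|_2^2\le CV^{2/d}\|\nabla w\|_2^2=-CV^{2/d}\int w\Delta u\le C\bar R^2\|w\|_2\sqrt{E(\mu)}.
\end{align*}
Since $\|u-w\|_2^2\le|\Omega|+E(\mu)$, we get $\|u\|_2^2\le C\bar R^{d+3}$. Finally, $\mu(M)\le C|\Omega|^{1/2}\|u\|_2$ by \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rich}]
(i) For $T>1$, the difference of the normalized indicators of $B(x_n,T)$ and $B(x_n,1)$ is the Laplacian of a radial function that is bounded by $C_T$ and vanishes outside $B(x_n,T)$. So the mean of $u_n/\bar u_n$ on $B(x_n,T)$ tends to one. Every vague limit point of $u_n/\bar u_n$ is nonnegative and harmonic on $\R^d$. By Liouville's theorem it is constant, and hence equal to one.

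By \eqref{eq:count}, $\mu_n/\bar u_n$ is locally bounded. Let $\mu_\infty$ be a limit point. We have $q+d\ge0$ on $[0,4\lambda]$ and $q(t)+d\ge t/2$ on $[0,2\lambda]$. Thus the atoms $y$ with $\|x-y\|\ge T$ contribute at most
\begin{align*}
2T^{-2}(\Delta u_n+du_n)(x)+Cne^{-\lambda_n}
\end{align*}
to $u_n(x)$. Integrate against a test function, and let $n\to\infty$ and then $T\to\infty$. It follows that the convolution of $\mu_\infty$ with the standard normal density equals one. In particular $\mu_\infty$ is tempered, and taking Fourier transforms shows that it is Lebesgue measure.

(ii) There is $j$ such that, for all $n\ge j$, each $x\in\Omega(\mu_n)$ that is not $K$-rich satisfies $\int_{B(x,j)}(\Delta u_n)^2\ge1/j$. Otherwise we would obtain a subsequence contradicting (i). Now integrate over $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We use normal coordinates on $B(o,\sqrt\lambda)$. There the metric is comparable to the Euclidean one, with derivatives bounded uniformly in $\lambda$. Put $m=2d$, $P=P(S)$, and $\|e\|_{-j}=\sup\{\int f\,\rd e:\|f\|_{C^j}\le1\}$. By \emph{moments} we mean the integrals of polynomials of degree less than $m$. Replacing a measure on a cube of side $h$ by one with the same moments causes an error in $\|\cdot\|_{-m}$ of at most $Ch^m$ times the sum of their total variations.

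The \emph{cells} $Q$ are the half-open unit cubes of the integer grid that meet $S$. Let $\delta_Q$ be the Euclidean distance from $Q$ to the complement of $S$. At most $C(1+t)P$ cells have $\delta_Q\le t$, so
\begin{align}
\sum_Q(1+\delta_Q)^{-2}\le CP,\qquad\sum_{\delta_Q>T}\delta_Q^{-2}\le CP/T\quad(T\ge1).\label{eq:cells}
\end{align}
Let $HQ$ be the closed cube of side $H\ge1$ concentric with $Q$. If $e_Q$ is supported in $HQ$, then \eqref{eq:q} gives $|\Delta Ge_Q|\le C_H\|e_Q\|_{-m-1}e^{-c\dist(\cdot,Q)^2}$. By the Cauchy--Schwarz inequality,
\begin{align}
E\Big(\sum_Qe_Q\Big)\le C_H\sum_Q\|e_Q\|_{-m-1}^2.\label{eq:orth}
\end{align}

\emph{Step 1. A finite positive measure on a cube of side $h\le1$ is the sum of a configuration, a positive remainder of mass at most $C$, and an error $e$ with $\|e\|_{-m}\le Ch^m$, all supported in the closed cube.}

By Carath\'eodory's theorem, a positive measure on a cube has the same moments as a positive measure carried by at most $C$ points. Splitting off the integer parts of their weights leaves a remainder of mass at most $C$. Do this in all dyadic subcubes of a generation so fine that the total error is at most $h^m$. Then merge the remainders in each parent cube and repeat, until the whole cube is reached. Generation $j$ adds an error of at most $C2^{jd}(2^{-j}h)^m$, and these errors are summable.

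\emph{Step 2. For each $B$ there is an integer $N_0$ with the following property. If $\xi$ is a signed measure on a closed cube with integer mass and total variation at most $B$, then $\xi+N_0\,\mathrm{Unif}$ has the moments of a configuration in that cube.}

This is a variant of the existence of averaging sets \citep{Seymour1984}. Take the unit cube, and let $\Psi$ be the vector of the nonconstant monomials of degree less than $m$, centered to have mean zero. The partial derivatives of $\Psi$ at interior points span the ambient space. So for some $k$, the map $(x_1,\ldots,x_k)\mapsto\sum_i\Psi(x_i)$ is a submersion somewhere, and its image contains a ball $B(b,\varrho)$. Sums of $jk$ values of $\Psi$ then cover $B(jb,j\varrho)$.

The origin is interior to the convex hull of the values of $\Psi$, because a nonzero polynomial with mean zero changes sign. Put $y=\int\Psi\,\rd\xi$, and let $N$ be the mass of $\xi+N_0\,\mathrm{Unif}$. For fixed $j$ and large $N_0$, the point $(y-jb)/(N-jk)$ lies in the hull. By Carath\'eodory's theorem and rounding of the weights, $y-jb$ is within distance $C$ of a sum of $N-jk$ values of $\Psi$, where $C$ does not depend on $j$. If $j\varrho>C$, it follows that $y$ is a sum of $N$ values of $\Psi$.

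\emph{Step 3. Rounding with a background.}

Let $\tau\in(0,1]$, and let $\delta$ be the Euclidean distance to the complement of $S$. The regularized distance \citep[Chapter~VI]{Stein1970} provides a smooth function $\beta$ with $0\le\beta\le C\tau\delta$ and $|\Delta\beta|\le C\tau/(1+\delta)$, such that the measure $\beta$ has Lebesgue density at least $\tau\delta$ where $\delta\ge1$. By \eqref{eq:cells}, $E(\beta)\le C\tau^2P$.

Call $Q$ \emph{deep} if $\tau\delta_Q\ge N_0$. Divide a deep cell into subcubes of side $h_Q$, the smallest power of two with $\tau\delta_Qh_Q^d\ge N_0$. Leave the other cells undivided. Adjacent cubes have comparable sides, with constants that depend only on $d$.

Treat the subcubes of the deep cells in increasing order of the first coordinate of their left faces. In each of them, apply Step~1 to the positive measure $\nu+\beta-N_0\,\mathrm{Unif}$. Add to the remainder the point masses received from earlier subcubes. Make its mass an integer by subtracting a mass in $[0,1)$ at a point of the right face, and pass this mass to a cube on the other side of that point. Each cube receives a bounded number of such masses. So the resulting signed measure has total variation at most some $B=B(d)$, which fixes $N_0$, and we apply Step~2. In the cells that are not deep, apply Step~1 to $\nu+\beta$, and count the remainder and the received masses as errors.

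A deep cell collects an error of at most $Ch_Q^{m-d}=Ch_Q^d$. We have thus found a configuration $\mu'$ such that
\begin{align*}
\nu+\beta=\mu'+\sum_Qe_Q,\qquad\|e_Q\|_{-m}\le C\min\{1,(\tau\delta_Q)^{-1}\},
\end{align*}
where $e_Q$ is a signed measure on the closure of $Q$. Also $|\mu'(M)-\nu(M)|\le Cr^{d+1}$.

\emph{Step 4. Removing the errors in rich cells.}

Call $Q$ \emph{good} if $\delta_Q\le T$ and $Q$ contains a $K$-rich point for $\mu_0$. Let $\psi_Q$ be a smooth probability density supported in $HQ$ with $|\Delta\psi_Q|\le CH^{-d-2}$. Put $e_Q'=e_Q-e_Q(M)\psi_Q$. These measures have mass zero. After translation to a common cube, they lie in a set that depends only on $H$ and is totally bounded in $\|\cdot\|_{-m-1}$, by the Arzel\`a--Ascoli theorem.

In this norm, a signed measure of mass zero on a cube is a limit of differences of two configurations of equal size. Indeed, it is a limit of finite sums of terms $t(\delta_y-\delta_x)$ with $t\in[0,1]$. Each such term is the limit of $\sum_{i=0}^{N-1}(\delta_{x_i+t(y-x)/N}-\delta_{x_i})$, where $x_i=x+i(y-x)/N$. So for each $\zeta>0$, there are configurations $\pi_Q^\pm$ in $HQ$, of equal size at most $C_{H,\zeta}$, with $\|\pi_Q^+-\pi_Q^--e_Q'\|_{-m-1}\le\zeta$.

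Every unit ball contains at most $C_{H,\zeta}$ atoms of $\sum_Q\pi_Q^-$. If $Q$ is good and $K$ is large, a ball of any fixed small radius $\zeta'$ centered in $HQ$ contains at least $c(K\zeta')^d$ atoms of $\mu_0$. We can therefore move the atoms of the $\pi_Q^-$, for good $Q$, onto distinct atoms of $\mu_0$, while keeping each error below $2\zeta$. Then $\mu:=\mu_0+\mu'+\sum_{\rm good}(\pi_Q^+-\pi_Q^-)$ is a configuration with the required mass, and
\begin{align*}
\mu-\mu_0-\nu=\beta-\sum_{\rm not\ good}e_Q-\sum_{\rm good}e_Q(M)\psi_Q+\sum_{\rm good}(\pi_Q^+-\pi_Q^--e_Q').
\end{align*}
There are at most $CTP$ good cells, and each point lies in at most $CH^d$ of the cubes $HQ$. With \eqref{eq:cells} and \eqref{eq:orth}, the energy of the right-hand side is at most
\begin{align*}
CP\Big(\tau^2+\frac1{\tau^2T}+\frac T{H^4}+C_H\zeta^2T\Big)+C\,\#\{Q:\delta_Q\le T,\ Q\text{ not good}\}.
\end{align*}
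Choose $\tau,T,H,\zeta$, in this order, so that the first term is at most $\eps P$, and then choose $K$ large. The cells counted in the second term lie in $S[K]$ and contain no $K$-rich point, which proves the bound. If $\mu_0=0$, no cell is good and $\mu=\mu'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Put $r=k^{2/(2d+3)}$. Apply Lemma~\ref{lem:round} to $\nu=(3k/4)b_r$, $S=B(o,r)$, and $\mu_0=0$. By \eqref{eq:b}, the resulting configuration has energy at most $Ck^\gamma$. Since $r^{d+1}=o(k)$, it has between $k/2$ and $k$ atoms if $k\ge k_0(d)$. Repeat this with the number of missing atoms in place of $k$, and put the last fewer than $k_0$ atoms at $o$. The square roots of the energies add up to at most $C\sum_{j\ge0}(2^{-j}k)^{\gamma/2}+C\le Ck^{\gamma/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
(i) By Markov's inequality, an accepted sample has $\bar T_n\le1/\alpha$, so $E(\mu)\le Cn/\alpha$. Then \eqref{eq:spec} and \eqref{eq:amos} give $a_k\le C_{k,\alpha}\lambda^{(d+4)/2}/n\to0$.

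(ii) We have $\ell_kg_k\le\|\Delta G\delta_o\|_1\le C$ and $\sum_kd_{k,p}\ell_k^2g_k^2=|M|E(\delta_o)$. The variance formula in \citet[Section~3.1]{Axmann2026} gives
\begin{align*}
\mathbb V\mathrm{ar}_{\mathcal H_0}[\bar T_n]\le\frac{2\sum_kd_{k,p}\ell_k^4g_k^4}{\big(\sum_kd_{k,p}\ell_k^2g_k^2\big)^2}\le\frac C{|M|}\to0.
\end{align*}
So the critical value for $E(\mu)$ is $(1+o(1))E_1n$. Define $R_*$ by $An^2R_*^{-d-4}=E_1n$. Since $A/E_1=2^{d+4}\Gamma(d/2+3)$, we have $R_*=\sqrt\lambda\,r_n(1)=o(\sqrt\lambda)$. Fix $\eps\in(0,1/2)$.

Suppose that all atoms lie in $B(o,(1-2\eps)R_*)$. Put $r=(1-\eps)R_*$ and $\psi=\dist(\cdot,o)^2-dr^2/(d+2)$. On $B(o,r)$ we have $\Delta\psi=2d+o(1)$. The mass of $u=G\mu$ outside this ball, and the boundary terms in Green's formula, are exponentially small in $R_*^2$. Hence $\int_{B(o,r)}\psi\Delta u=(2d+o(1))n$. The Cauchy--Schwarz inequality and the identity in \eqref{eq:quad} yield $E(\mu)\ge(A+o(1))n^2r^{-d-4}$. So for large $n$, all such samples are rejected.

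Conversely, put $r=(1+\eps)R_*$, and let $C_1$ be the constant in the mass bound of Lemma~\ref{lem:round}. Round $(n-C_1r^{d+1})b_r$ on $B(o,r)$. The error has energy at most $Cr^{d-1}=o(n)$, and between $0$ and $2C_1r^{d+1}$ atoms are missing. By Lemma~\ref{lem:upper}, they can be placed within distance $o(r)$ of $o$ with energy $o(n)$. The resulting $n$ atoms lie within distance $r+d$ of $o$. By \eqref{eq:b}, their energy is at most $(A+o(1))n^2r^{-d-4}$, so they are accepted for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
Lemma~\ref{lem:upper} gives $E(\mu_n)\le Cn^\gamma$. This is $o(|M|)$, since $|M|\ge cn(\log n)^{-d/2}$ for $C_p\ge1$. By Lemma~\ref{lem:per}(ii), it suffices to show that $|\Omega_n|\le|M|/4$ eventually. Suppose that this fails along a subsequence. As $|\Omega_n|\le Cn$, we then have $\lambda\le Cn^{2/d}$.

Let $a$ be a large constant, $N=\lceil an^{1/d}\rceil$, and $h=\sqrt\lambda/N\le C/a$. Let $J$ be the Jackson probability kernel on $M$, proportional to $(\sin(l\vartheta/2)/\sin(\vartheta/2))^{2d+2}$ at angle $\vartheta$, where $l=\lceil N/(d+1)\rceil$. It has degree at most $N$ and second moment at most $Ch^2$. So half of its mass lies within some distance $C_0h$, which is at most one for large $a$. Put $w=\int J(\cdot,y)\,\rd\mu_n(y)$.

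Let $j_k$ be the eigenvalues of $J$. Gegenbauer polynomials normalized by $P_k(1)=1$ satisfy $0\le1-P_k(t)\le k(k+d-1)(1-t)/d$. Both kernels have bounded second moments, so $|j_k-g_k|\le(1-j_k)+(1-g_k)\le C\ell_k$. For $k>N$, we have $j_k=0$ and $\ell_k\ge1$. By \eqref{eq:amos}, for large $n$,
\begin{align*}
\|w-u_n\|_2^2\le Ce^{2N(N+d)/\lambda}E(\mu_n)\le Cn^{4a^2/C_p+\gamma}=o(|M|),
\end{align*}
provided that $C_p>4a^2/(1-\gamma)$.

Let $U$ be the union of the balls of radius $C_0h$ around the atoms. Then $|U|\le Cnh^d\le Ca^{-d}|M|$. Averaging over $\Omega_n$, we find points $x_n\in\Omega_n$ with
\begin{align*}
|U\cap B(x_n,2)|\le Ca^{-d},\qquad\int_{B(x_n,T)}\big((\Delta u_n)^2+(w-u_n)^2\big)\to0\quad\text{for every }T.
\end{align*}
Lemma~\ref{lem:rich}(i) applies. Since $g(x,y)\propto e^{x^\top y}$, Jensen's inequality gives $u_n(x)\le C\int_{B(x,1)}u_n$. Hence $u_n\le C\bar u_n$ on $B(x_n,2)$ for large $n$, and
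\begin{align*}
c\bar u_n\le\tfrac12\mu_n(B(x_n,1))\le\int_{U\cap B(x_n,2)}w\le Ca^{-d}\bar u_n+o(1).
\end{align*}
As $\bar u_n\ge c$, this is impossible if $a=a(d)$ is large enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drop}]
By Proposition~\ref{prop:order} and Lemma~\ref{lem:per}(i), the rescaled sets $\Omega_n$ have bounded volume and perimeter. We have $\|\nabla u_n\|_2^2\le\|u_n\|_2\|\Delta u_n\|_2$, and Bochner's formula gives $\|\nabla^2u_n\|_2\le\|\Delta u_n\|_2$. So the functions $R^{-3/2}u_n$ are bounded in $H^2$ of the rescaled sphere, whose metric converges locally smoothly to the Euclidean one. Compactness and lower semicontinuity give $\Omega$, $\rho$, $\eta$, and $\eta\ge(\Delta\rho)^2\rd z$. The first bound of Lemma~\ref{lem:per}(i) shows that $\rho=0$ outside $\Omega$. Finally, $n=R^{d+3/2}$ and $g$ has a bounded first moment, so $\mu_n/n\to\rho\,\rd z$.

For the last claim we use concentration-compactness \citep{Lions1984}. Order a maximal $R$-separated set $\{x_{n,i}\}$ so that $V_i:=|\Omega_n\cap B(x_{n,i},R)|$ is nonincreasing. These balls have bounded overlap, so $V_J\le CR^d/J$. The Sobolev inequality for functions of bounded variation on each ball gives
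\begin{align*}
\sum_iV_i^{(d-1)/d}\le C\big(\Ha(\partial\Omega_n)+|\Omega_n|/R\big)\le CR^{d-1}.
\end{align*}
Thus $\sum_{i>J}V_i\le CR^dJ^{-1/d}$. By \eqref{eq:count} and the bound on $\|u_n\|_2$, at most $CnJ^{-1/(2d)}$ atoms lie outside $\bigcup_{i\le J}B(x_{n,i},R+1)$.

Pass to a subsequence along which all ratios $\dist(x_{n,i},x_{n,j})/R$ converge in $[0,\infty]$. Call $i$ and $j$ equivalent if the limit is finite. By a diagonal argument, take one droplet for each class. Their base points separate on the scale $R$, so their masses add up to at most one and their energies to at most $\kappa$. The preceding bound shows that no mass is lost.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tile}]
We write $\mu=\mu_n$ and $u=u_n$.

\emph{Step 1. A flat piece of boundary.}

We use the blow-up method of \citet{Fonseca1992}. At $\Ha$-almost every point of $\partial^*\Omega$, the following holds after we move the base points there and rotate the coordinates. As $\delta\to0$:
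\begin{itemize}
\item $\Omega/\delta$ converges locally in measure to $\{z_1<0\}$;
\item $\delta^{1-d}\eta(\delta\,\cdot)$ converges vaguely to $\theta\Ha$ on $\{z_1=0\}$, where $\theta<\infty$ is the density at the point;
\item $\delta^{1-d}\int_{B(0,\delta)}\|\nabla^2\rho\|^2\to0$.
\end{itemize}
Both $\rho$ and $\nabla\rho$ vanish outside $\Omega$, hence on about half of $(-2\delta,2\delta)^d$. By Poincar\'e's inequality, the integral of $\delta^{-2}\|\nabla\rho\|^2+\delta^{-4}\rho^2$ over this cube is $o(\delta^{d-1})$.

Choose $\delta_n\to0$ slowly enough, with $\delta_n\ge1/\log n$. Put $L=\delta_nR$, and let $Z=(-2L,2L)^d$ in unscaled normal coordinates. Then, for all $f\in C_c(\R^d)$,
\begin{align}
\int f(x/L)(\Delta u)^2&=L^{d-1}\Big(\theta\int_{z_1=0}f\,\rd\Ha+o(1)\Big),\label{eq:T1}\\
\big|(\Omega_n\mathbin\triangle\{x_1<0\})\cap Z\big|&=o(L^d),\label{eq:T2}\\
\int_Z\big(L^{-2}\|\nabla u\|^2+L^{-4}u^2\big)&=o(L^{d-1}).\label{eq:T3}
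\end{align}

\emph{Step 2. Cutting out a tile.}

Fix $r>0$ and a small $s>0$. From here on, constants may depend on $r$ and $\theta$, but they depend on $s$ only where indicated. Put
\begin{align*}
D=L\big((-2s,2s)\times(-1,1)^{d-1}\big),\qquad W=L\big([-s,s]\times[-1+s,1-s]^{d-1}\big).
\end{align*}
Let $\chi=\chi_0(\cdot/L)$ be smooth, with values in $[0,1]$, equal to one on $W$, and compactly supported in $D$. The \emph{tile} is the measure $\chi\mu$. We claim that
\begin{align}
E(\chi\mu)\le(\theta+o(1))(2L)^{d-1}.\label{eq:tile}
\end{align}

Let $\Pi_x$ be the projection on the tangent space at $x$. Since $L\le\sqrt\lambda$, we have $\chi(y)=\chi(x)+\nabla\chi(x)^\top\Pi_xy+O_s(L^{-2}\|x-y\|^2)$. Moreover, $\nabla_xg=g\,\Pi_xy$, so \eqref{eq:q} gives
\begin{align*}
(\Delta_xg)\Pi_xy=\nabla_x\Delta_xg+2q'(\|x-y\|^2)\nabla_xg,\qquad q'(t)=1+\frac{d-t}{2\lambda}.
\end{align*}
Consequently,
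\begin{align*}
\big|\Delta G(\chi\mu)-\chi\Delta u-\nabla\chi^\top(\nabla\Delta u+2\nabla u)\big|(x)\le\frac{C_s}{L^2}\int e^{-\|x-y\|^2/4}\,\rd\mu(y).
\end{align*}
The last integral is at most $C\int e^{-\|x-x'\|^2/8}u(x')\,\rd x'$. So the norm of the right-hand side in $L^2(D)$ is at most $C_sL^{-2}\|u\|_{L^2(Z)}+o(1)$. Outside $D$, the $L^2$ norm of $\Delta G(\chi\mu)$ is exponentially small in $L^2$. For $k=2d+3$, H\"older's inequality in the harmonic decomposition and $\|\Delta^{k+1}u\|_2\le Cn$ give
\begin{align*}
\|\nabla\Delta u\|_2\le\|\Delta u\|_2^{1-1/(2k)}\|\Delta^{k+1}u\|_2^{1/(2k)}\le CR^{(d-1)/2+1/4}=o(L^{(d+1)/2}).
\end{align*}
With \eqref{eq:T3}, we obtain $\|\Delta G(\chi\mu)-\chi\Delta u\|_2^2=o(L^{d-1})$. Now \eqref{eq:tile} follows from \eqref{eq:T1}. By \eqref{eq:count} and \eqref{eq:T3}, the tile has mass $o(L^{d+3/2})$.

\emph{Step 3. A competitor with fractional weights.}

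Use isometries of $M$ to place $N$ disjoint copies of $D$ with their centers on $\partial B(o,rR)$ and their first axes pointing outward. Since $L=o(R)$ and $R=o(\sqrt\lambda)$, we can achieve $N(2L)^{d-1}=(1+O(s))dv_d(rR)^{d-1}$. In the coordinates of each copy, the distance to $o$ equals $rR+x_1+o(L)$.

Let $\nu$ be the sum of the corresponding $N$ copies of the tile and of $(1-s)nb_{(1-s)rR}$. Its mass is $(1-s+o(1))n$. The supports of the summands are at least $c_sL$ apart, so the cross terms in the energy are negligible. By \eqref{eq:b} and \eqref{eq:tile},
\begin{align}
E(\nu)\le\big(Ar^{-d-4}+\theta\,dv_dr^{d-1}+Cs+o(1)\big)R^{d-1}.\label{eq:comp}
\end{align}
Write $\nu=\mu_0+\nu_1+\nu_0$. Here $\mu_0$ consists of the copies of $\mu|_W$ and is already a configuration. The measure $\nu_1$ consists of the copies of the part of the tile in $\{x_1\ge sL/2\}\setminus W$, and $\nu_0$ is the rest.

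\emph{Step 4. Rounding $\nu_1$.}

We use the boxing argument of \citet{Gustin1960}. Let $y\in D$ be an atom of $\mu$ with $y_1\ge sL/2$. Then $\Omega_n$ contains $B(y,1)$, but by \eqref{eq:T2} it fills a vanishing fraction of $B(y,sL/8)$. So it fills exactly half of $B(y,\varrho_y)$ for some $\varrho_y\in[1,sL/8]$. The relative isoperimetric inequality gives $\varrho_y^{d-1}\le C\Ha(\partial\Omega_n\cap B(y,\varrho_y))$.

Select a disjoint subfamily of these balls whose triples cover all such atoms. The $1$-neighborhoods of the selected balls lie in $Z\cap\{x_1\ge sL/4\}$. By Lemma~\ref{lem:per}(i) and \eqref{eq:T1}, their radii satisfy $\sum\varrho_y^{d-1}=o(L^{d-1})$. Hence $\nu_1$ is carried by an open set $S_1\subset B(o,2rR)$ with $P(S_1)=o(NL^{d-1})=o(R^{d-1})$. Lemma~\ref{lem:round} replaces $\nu_1$ by a configuration, with an error of energy $o(R^{d-1})$.

\emph{Step 5. Rounding $\nu_0$.}

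Fix $\eps\in(0,1]$, and let $K$ be as in Lemma~\ref{lem:round}; note that $K$ does not depend on $s$. By \eqref{eq:T2} and Lemma~\ref{lem:rich}(ii), the points of $Z\cap\{x_1<0\}$ that are not $K$-rich for $\mu$ have volume $o(L^d)+O(R^{d-1})=o(L^d)$. By Fubini's theorem, there is $t\in[sL/4,sL/2]$ such that those with $|x_1+t|\le2(K+d)$ have volume $o(L^{d-1})$.

Let $S_0$ be the ball $B(o,rR+3sL/4)$ with the $N$ copies of $W\cap\{x_1\ge-t\}$ removed. This open set carries $\nu_0$. It satisfies $P(S_0)\le CR^{d-1}$: for $1\le t'\le L$, the $t'$-neighborhood of the boundary of each removed box has volume at most $CL^{d-1}t'$, and for $t'\ge L$, all these neighborhoods lie within distance $Ct'$ of the outer sphere.

Every point of $S_0[K]$ lies within distance $K+d$ of $\partial S_0$. This boundary is contained in three sets: the part of the outer sphere outside the interiors of the boxes, the lateral faces of the boxes, and their bottom faces $\{x_1=-t\}$. The neighborhoods of the first two have volume at most $CKsR^{d-1}$ for large $n$. A point near a bottom face that is $K$-rich for the copy of $\mu$ is also $K$-rich for $\mu_0$, unless it lies within distance $C_K$ of the edge of that face. By the choice of $t$, each bottom face therefore contributes a volume $o(L^{d-1})$ of points that are not $K$-rich. So Lemma~\ref{lem:round} replaces $\mu_0+\nu_0$ by a configuration, with an error of energy at most $(C\eps+CK^2s+o(1))R^{d-1}$.

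\emph{Step 6. Conclusion.}

Steps 4 and 5 change the mass by $O(R^{d+1})=o(n)$. So for large $n$, between $0$ and $2sn$ atoms are missing. Lemma~\ref{lem:upper} supplies them with energy at most $Cs^\gamma R^{d-1}$. We now have a configuration of exactly $n$ atoms on the same sphere $M$. Since $(\mu_n)$ is minimizing, \eqref{eq:comp} and the triangle inequality give
\begin{align*}
\sqrt\kappa\le\big(Ar^{-d-4}+\theta\,dv_dr^{d-1}+Cs\big)^{1/2}+\big(C\eps+CK^2s\big)^{1/2}+Cs^{\gamma/2}.
\end{align*}
Let $s\to0$, then $\eps\to0$, and take the infimum over $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By \citet{Bondarenko2013}, there is $c>0$ such that, for $N=\lfloor cn^{1/d}\rfloor$, some sample of size $n$ has $a_1=\cdots=a_N=0$. Put $\Lambda=c_pn^{2/d}/\log n$, which exceeds $N$ for large $n$. Fix $j\ge1$. For large $n$ and $k>N$, \eqref{eq:amos} gives
\begin{align*}
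\frac{g_k}{g_j}\le\Big(1+\frac N{2\Lambda}\Big)^{-(k/2-1)}\le e^{-kN/(10\Lambda)}.
\end{align*}
Compare a minimizing sequence with these samples in \eqref{eq:spec}. Since $d_{k,p}\le Ck^{d-1}$,
\begin{align*}
a_j\le C\sum_{k>N}k^{d+3}e^{-kN/(5\Lambda)}\le C(\Lambda/N)^{d+4}e^{-N^2/(10\Lambda)}.
\end{align*}
For $c_p\le1$, this is at most $Cn^{3-c/c_p}$, which tends to zero if $c_p$ is small enough.

(ii) By Proposition~\ref{prop:order} and \eqref{eq:TE}, $t_n^*\asymp n^{\gamma-1}=n^{-5/(2p+1)}$. This gives the order of $r_n^*$.

From any subsequence, extract a further one along which $\kappa$ exists and Lemma~\ref{lem:drop} applies. Let $(\Omega^j,\rho_j,\eta_j)$ be the droplets with positive mass $m_j=\int\rho_j$, and write $|\Omega^j|=v_d\varrho_j^d$. The function $F$ is a positive multiple of a positive power of $\theta$, so there is a unique $\sigma>0$ with $F(\sigma)=\kappa$. By Proposition~\ref{prop:tile}, $\theta\ge\sigma$ almost everywhere on each $\partial^*\Omega^j$. These boundaries are Lebesgue null sets. Lemma~\ref{lem:SV} and the isoperimetric inequality now give
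\begin{align*}
\kappa\ge\sum_j\Big(\int(\Delta\rho_j)^2+\sigma\Ha(\partial^*\Omega^j)\Big)\ge\sum_j\big(Am_j^2\varrho_j^{-d-4}+\sigma dv_d\varrho_j^{d-1}\big)\ge\kappa\sum_jm_j^\gamma\ge\kappa.
\end{align*}
The third inequality follows by substituting $\varrho_j=m_j^{2/(2d+3)}r$, and the fourth from $\sum_jm_j=1$.

Thus equality holds throughout. Since $\gamma<1$, there is exactly one droplet, and it has mass one. By the equality case of the isoperimetric inequality, its set is a ball, which we center by moving the base points. Its radius $r$ attains the infimum in \eqref{eq:F} for $\theta=\sigma$, and its density is $r^{-d}\fb(\cdot/r)$ by Lemma~\ref{lem:SV}. As the limit has mass one, the vague convergence of $\mu_n/n$ is weak convergence.

The first-order condition in \eqref{eq:F} reads $Ar^{-d-4}=\kappa(d-1)/(2d+3)$. By \eqref{eq:TE}, this means
\begin{align*}
An^2(rR)^{-d-4}=(1+o(1))\frac{p-2}{2p+1}\,t_n^*E_1n,
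\end{align*}
that is, $rR=(1+o(1))\sqrt\lambda\,r_n^*$. So the asserted convergence holds along a further subsequence of every subsequence, for suitable centers. For each $n$, choose $\boldsymbol m_n$ so that the bounded Lipschitz distance between the two measures in the statement is within $1/n$ of its infimum over all centers. This distance then tends to zero along the whole sequence.
\end{proof}

\end{document}
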